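# Asymptotic Law and Complexity of the Solution Path of Box-Constrained Optimization with Sum of ℓ₁ Regularizers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hayakawa and Hayashi showed that, for fixed regularization parameters, box-constrained sum of absolute values (Box-SOAV) optimization decouples into a scalar Gaussian channel. We extend their theorem to the solution path obtained by multiplying the regularizer by λ. We assume i.i.d. Gaussian measurements, Gaussian noise of positive variance, N bounded i.i.d. unknowns, and their solvability hypothesis, which we make explicit. On every compact interval of positive λ, the empirical law of the coordinate paths converges, jointly with their numbers of level crossings, to the law of a proximity operator applied to one Gaussian process. This gives explicit limits for the numbers of breakpoints and of hard-decision changes per unknown. If the scalar regularizer has a unique minimizer, the results also hold without the box, and hence for the LASSO, and we count the breakpoints on all of (0,∞). Their number is (κ+o(1))N in probability, with an explicit finite κ, at every measurement ratio except one. At the exceptional ratio, which equals 1 for the LASSO, it is superlinear but O(N log N) in probability.**

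***Index Terms*—Discrete-valued vector reconstruction, convex optimization, solution path, Rice formula, asymptotic performance**

## I. Introduction

Many detection problems in communications ask for a vector with entries in a finite alphabet, given noisy linear measurements. Sum of absolute values (SOAV) optimization [2] is a convex relaxation with one ℓ₁ regularizer per alphabet point. Hayakawa and Hayashi [1] added a box constraint and analyzed the resulting estimator with the convex Gaussian min-max theorem, following [3], [4]. Their main result [1, Theorem III.1] gives the limiting empirical law of the estimate for one fixed choice of parameters.

A result of this type was proved for the LASSO in [5]. There are extensions to non-Gaussian matrices [6], [7] and to some nonconvex problems [8], and a Poisson law for the errors of the box relaxation [9]. Two lines of work allow the parameter to vary. In [10], [11], the one-parameter marginals of the LASSO converge uniformly in the parameter. In [12], [13], finitely many estimators computed from shared data are characterized jointly.

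These results do not control what happens between nearby parameter values. The solution is piecewise affine in the regularization weight, and a homotopy algorithm [14], [15] takes one step per breakpoint. For the LASSO, the number of breakpoints is usually observed to be linear in the problem size [16]. It is exponential in the worst case [17] and polynomial under smoothed analysis [18], and it equals the sparsity for sufficiently sparse noiseless signals [19]. To our knowledge, its asymptotics in the noisy proportional regime have not been determined. Uniform convergence gives only a lower bound, because small oscillations can create many breakpoints.

The contributions of this paper are as follows.

- Under the hypothesis of [1], with positive noise variance, we prove decoupling for whole coordinate paths on compact parameter intervals, including their crossing counts. The theorem of [1] is the marginal at one parameter value.
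- We give a formula for the crossing counts that uses only the scalars $\alpha^*,\beta^*$ of [1] and their derivatives.
- If the regularizer has a unique minimizer, we treat the entire path, with or without the box. Its complexity is linear if and only if the measurement ratio differs from an explicit critical value.

We use leave-one-out analysis [20], with a one-coordinate expansion close to that of [9]. We also use the second-order Stein formula [21] and Kac–Rice computations [22]. Correlation equations like (10) below appear in [12], [13], and we do not claim that the finite-dimensional marginals are a new kind of result. The main new steps are an exact Gaussian representation of the crossings of each coordinate, an energy identity that rules out small oscillations, and an estimate near λ = 0.

Section II gives the setting and Section III the results. Sections IV and V prove the two theorems, and Section VI concludes.

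Throughout, $H$ is a standard Gaussian variable with density $p_H$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathrm E[Y;\mathcal A]=\mathrm E[Y1_{\mathcal A}]$. A scalar function applied to a vector is summed over the coordinates. Positive constants $c,C$ do not depend on $N$ and may change from line to line.

## II. Preliminaries

### A. Discrete-Valued Vector Reconstruction

Fix $r_1<\dots<r_L$ with $L\ge2$. We observe
$$\mathbf y=\mathbf A\mathbf x+\mathbf v\in\mathbb R^M.\tag{1}$$
The matrix $\mathbf A=[\mathbf a_1\cdots\mathbf a_N]$ has i.i.d. $\mathcal N(0,1/N)$ entries, and $\mathbf v\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ with $\sigma>0$. The $x_n$ are i.i.d. copies of a variable $X\in[r_1,r_L]$ independent of $H$. In [1], $X$ takes values in $\{r_1,\dots,r_L\}$, but we do not need this. The objects $\mathbf A,\mathbf x,\mathbf v$ are independent, and $N\to\infty$ with $M/N\to\Delta\in(0,\infty)$.

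### B. Box-SOAV and SOAV Optimization

Let $f(s)=\sum_\ell q_\ell|s-r_\ell|$ with $q_\ell\ge0$. In the *box case*, we set $f=\infty$ outside $[r_1,r_L]$. In the *unconstrained case*, $\operatorname{dom}f=\mathbb R$, and we always assume that $f$ has a unique minimizer. The LASSO belongs to the second case. The solution path is
$$\hat{\mathbf x}(\lambda)\in\arg\min_{\mathbf s}\left\{\tfrac12\|\mathbf y-\mathbf A\mathbf s\|^2+\lambda f(\mathbf s)\right\},\qquad\lambda>0.\tag{2}$$

Let $f'_\pm$ be the one-sided derivatives. Their finite values are the *slopes*. A *knot* is a point of $\operatorname{dom}f$ where $f'_-<f'_+$, so the endpoints of the box are knots. Put $I_0=\arg\min f$ and fix $s_0\in I_0$. The set $I_0$ is a point exactly when no slope is zero.

For square-integrable functions $W$ of $(X,H)$ and a compact interval $I$, define
$$\mathcal J(W)=\sqrt{\Delta(\sigma^2+\mathrm EW^2)}-\mathrm E[HW],\qquad
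\Delta(I)=\sup_{X+W\in I}\frac{(\mathrm E[HW])_+^2}{\sigma^2+\mathrm EW^2}.\tag{3}$$
The functional $\mathcal J$ is strongly convex on bounded sets. Its minimum subject to $X+W\in I$ has the sign of $\Delta-\Delta(I)$. Our standing hypothesis is
$$\Delta>\Delta(I_0).\tag{4}$$
It holds automatically if $I_0$ is a point, because then $\Delta(I_0)=0$.

For the regularizer $\lambda f$, the scalar objective of [1] can be written as
$$F(\alpha,\beta)=\frac{\beta\sqrt\Delta}{2}\Big(\alpha+\frac{\sigma^2}{\alpha}\Big)-\frac{\beta^2}2+\mathrm E\min_w\Big\{\frac{\beta\sqrt\Delta}{2\alpha}w^2-\beta Hw+\lambda f(X+w)\Big\}.$$
The hypothesis of [1, Theorem III.1] is that $\max_{\beta>0}\min_{\alpha>0}F$ has a unique optimizer $(\alpha^*,\beta^*)$. Its conclusion, in the box case, is that the empirical law of $(x_n,\hat x_n(\lambda))$ converges to the law of
$$\Big(X,\ \operatorname{prox}_{\lambda\alpha^*f/(\beta^*\sqrt\Delta)}\big(X+\alpha^*H/\sqrt\Delta\big)\Big).$$

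### C. Gaussian Tools

Besides Gaussian integration by parts and the Gaussian Poincaré inequality, we use the following results.

*1) Second-order Stein formula [21]:* If $\mathbf U:\mathbb R^M\to\mathbb R^M$ is 1-Lipschitz, then
$$\mathrm E\big(\mathbf v^{\mathsf T}\mathbf U(\mathbf v)-\sigma^2\operatorname{div}\mathbf U(\mathbf v)\big)^2\le\sigma^2\mathrm E\|\mathbf U(\mathbf v)\|^2+\sigma^4M.\tag{5}$$

*2) Gordon's inequality [23]:* For independent standard Gaussian $\mathbf G,\boldsymbol\xi_1,\boldsymbol\xi_2$, with $\mathbf p,\mathbf z$ ranging over compact sets,
$$\Pr\big(\min_{\mathbf p}\max_{\mathbf z}\mathbf z^{\mathsf T}\mathbf G\mathbf p<t\big)\le2\Pr\big(\min_{\mathbf p}\max_{\mathbf z}\{\|\mathbf p\|\boldsymbol\xi_1^{\mathsf T}\mathbf z+\|\mathbf z\|\boldsymbol\xi_2^{\mathsf T}\mathbf p\}\le t\big).$$

*3) Absence of tangencies [24]:* A continuous Gaussian process with positive variance on a compact interval almost surely has no local extremum of value zero.

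*4) Small-ball bounds:* The $t$-neighborhood of the boundary of a convex set in $\mathbb R^M$ has standard Gaussian measure at most $CM^{1/4}t$ [25]. An $n\times n$ standard Gaussian matrix has a singular value below $t$ with probability at most $C\sqrt n\,t$ [26].

The *number of switches* of a $\{0,1\}$-valued function means its total variation. We need the following version of Rice's formula.

**Lemma II.1.** Let $Z$ be a continuous centered Gaussian process of unit variance on a compact interval $\Lambda$, and let $h\in C^1(\Lambda)$. Suppose that $1-\mathrm E[Z_\lambda Z_{\lambda+t}]=\frac12\omega(\lambda)^2t^2+o(t^2)$ uniformly, with $\omega$ continuous. Almost surely, the numbers of switches of $1\{Z>h\}$ and of $1\{Z<h\}$ both equal the maximal number of strict sign alternations of $Z-h$. Their mean is $\int_\Lambda p_H(h)\,\mathrm E|\omega H-h'|\,d\lambda$.

**Lemma II.2.** Fix a compact interval $I$. For large $N$, the following hold with probability at least $1-e^{-cN}$.

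(a) $\|\mathbf A\|\le C$, $\|\mathbf v\|\le C\sqrt N$, and $\|\mathbf w\|\le C(\|\mathbf A\mathbf w\|+\|\mathbf w\|_1/\sqrt N)$ for all $\mathbf w$.

(b) If $\Delta>\Delta(I)$, then $\min_{\mathbf s\in I^N}\|\mathbf y-\mathbf A\mathbf s\|\ge c\sqrt N$.

(c) If $\Delta<\Delta(I)$, then $\min_{\|\mathbf e\|=1}\max_{\mathbf s\in I^N}\mathbf e^{\mathsf T}(\mathbf A\mathbf s-\mathbf y)\ge c\sqrt N$.

(d) If $\Delta\ne1$, all $\min(M,N)$ singular values of $\mathbf A$ are at least $c$. If $\Delta>1$, then also $\operatorname{dist}(\mathbf v,\operatorname{range}\mathbf A)\ge c\sqrt N$.

The same holds with one column deleted and noise variance $\sigma^2+O(1/N)$.

*Proof:* See Appendix A for both lemmas. ∎

## III. Main Results

### A. The Scalar System

For $\mu>0$ and $g\ge0$, let
$$w(x,z;\mu,g)=\arg\min_{w:\,x+w\in\operatorname{dom}f}\left\{\tfrac12\mu w^2-zw+gf(x+w)\right\}.\tag{6}$$
Given $\lambda>0$, consider the equations for $(\mu,\beta)\in(0,\infty)^2$
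$$\sigma^2+\mathrm EW^2=\frac{\Delta}{\mu^2},\qquad\beta=\frac\Delta\mu-\mathrm E[HW],\qquad W=w(X,H;\mu,\lambda/\beta).\tag{7}$$
Let $\mathcal A$ be the event that $X+W$ is not a knot, and put $\theta=f'(X+W)$ on $\mathcal A$. Define
$$g=\frac\lambda\beta,\quad b=\mu\beta,\quad D=\sigma^2+\mathrm E[W^2;\mathcal A^c],\quad\Theta=\mathrm E[\theta^2;\mathcal A]+\frac{\mathrm E[\theta W;\mathcal A]^2}{D}.\tag{8}$$
Since $\mathrm E[HW]=\Pr(\mathcal A)/\mu$, the second equation of (7) says that $b=\Delta-\Pr(\mathcal A)$.

**Lemma III.1.** The system (7) has a solution if and only if (4) holds. The solution is then unique and $C^1$ in $\lambda$, with
$$\gamma:=\frac{\lambda\beta'}{\beta}=\frac{g^2\Theta}{b+g^2\Theta},\qquad g'=\frac{1-\gamma}{\beta},\qquad\mu'=\frac{\mathrm E[\theta W;\mathcal A]}{D}\,g'.\tag{9}$$
In the box case, (4) is equivalent to the hypothesis of [1], and $(\alpha^*,\beta^*)=(\sqrt\Delta/\mu,\beta)$.

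*Proof:* See Appendix B. ∎

Write $w_\lambda(x,z)=w(x,z;\mu(\lambda),g(\lambda))$.

**Lemma III.2.** Assume (4). For $\lambda_1,\lambda_2>0$, there is a unique $\rho=\rho(\lambda_1,\lambda_2)\in[-1,1]$ such that
$$\Delta\rho=\mu(\lambda_1)\mu(\lambda_2)\big(\sigma^2+\mathrm E[w_{\lambda_1}(X,Z_1)w_{\lambda_2}(X,Z_2)]\big),\tag{10}$$
where $Z_1,Z_2$ are standard Gaussians with correlation $\rho$, independent of $X$. The function $\rho$ is the covariance of a continuous centered Gaussian process $(H_\lambda)_{\lambda>0}$. Locally uniformly in $\lambda$,
$$1-\rho(\lambda,\lambda+t)=\tfrac12\omega(\lambda)^2t^2+o(t^2),\qquad\omega=\frac{\sqrt{\gamma(1-\gamma)}}{\lambda}.\tag{11}$$

*Proof:* See Appendix C. ∎

### B. Asymptotic Law of the Solution Path

Take $(H_\lambda)$ independent of $X$, and define the limiting path
$$\hat X(\lambda)=X+w_\lambda(X,H_\lambda)=\operatorname{prox}_{(g/\mu)f}\big(X+H_\lambda/\mu\big).$$

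A *level* is a pair $j=(s,\pm)$ with $s\in\operatorname{dom}f$ and $Q=f'_\pm(s)$ finite. For a path $\phi$ on an interval $\Lambda$, let $K_{(s,+)}(\phi)$ and $K_{(s,-)}(\phi)$ be the numbers of switches of $1\{\phi>s\}$ and $1\{\phi<s\}$, respectively. Put
$$h(\lambda)=\mu(\lambda)(s-X)+g(\lambda)Q,\qquad\kappa_j(\Lambda)=\int_\Lambda\mathrm E\big[p_H(h)\,|\omega H-h'|\big]\,d\lambda.\tag{12}$$

**Theorem III.1.** In the setting of Section II, assume (4). With probability tending to one, (2) has a unique solution for every $\lambda>0$, and the path is continuous and piecewise affine.

Let $\Lambda\subset(0,\infty)$ be a compact interval, let $j_1,\dots,j_m$ be levels, and put $\mathbf K=(K_{j_1},\dots,K_{j_m})$. Let $\psi$ be continuous on $[r_1,r_L]\times C(\Lambda)\times\mathbb Z_{\ge0}^m$, with $|\psi(x,\phi,\mathbf k)|\le C(1+\|\mathbf k\|_1)$. Then
$$\operatorname*{plim}_{N\to\infty}\frac1N\sum_{n=1}^N\psi\big(x_n,\hat x_n(\cdot),\mathbf K(\hat x_n)\big)=\mathrm E\,\psi\big(X,\hat X(\cdot),\mathbf K(\hat X)\big).\tag{13}$$
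Moreover, $\mathrm EK_j(\hat X)=\kappa_j(\Lambda)$ for every level $j$.

*Proof:* See Section IV. ∎

Test functions that depend only on $x$ and $\phi(1)$ recover [1, Theorem III.1].

### C. Complexity of the Solution Path

Let $B_N(\Lambda)$ be the number of breakpoints of $\hat{\mathbf x}(\cdot)$ in $\Lambda$. Let $\kappa(\Lambda)$ be the sum of $\kappa_j(\Lambda)$ over the levels $j=(s,\pm)$ for which $s$ is a knot.

**Corollary III.1.** Under (4), $B_N(\Lambda)/N\to\kappa(\Lambda)$ in probability for every compact interval $\Lambda\subset(0,\infty)$.

*Proof:* See Appendix D. ∎

Define $\Delta_{\rm c}=\Delta([r_1,r_L])$ in the box case and $\Delta_{\rm c}=1$ in the unconstrained case. This is the threshold for fitting $\mathbf y$ exactly with a feasible vector. Write $B_N=B_N((0,\infty))$ and $\kappa=\kappa((0,\infty))$.

**Theorem III.2.** In the setting of Section II, suppose that $f$ has a unique minimizer.

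1. If $\Delta\ne\Delta_{\rm c}$, then $\kappa<\infty$ and $B_N/N\to\kappa$ in probability.
2. If $\Delta=\Delta_{\rm c}$, then $\kappa=\infty$ and $B_N/N\to\infty$ in probability, while $B_N=O_{\rm P}(N\log N)$.

*Proof:* See Section V. ∎

### D. Examples of the Analysis

**Example III.1** (Binary vector). In the box case, let $L=2$, $X\in\{r_1,r_2\}$ and $q_1\ne q_2$. The only slope is $q_1-q_2$, and the breakpoints come from the levels $(r_1,+)$ and $(r_2,-)$. For a quantizer with threshold $t\in(r_1,r_2)$, the number of decision changes per symbol on a compact interval $\Lambda$ tends to $\kappa_{(t,+)}(\Lambda)$. Feasibility fixes the sign of $W$ given $X$, so Cauchy–Schwarz gives $\Delta_{\rm c}<1/2$. The whole path therefore has linear complexity for every $\Delta\ge1/2$.

**Example III.2** (LASSO on pure noise). Let $f(s)=|s|$ without a box, and let $X=0$. Put $m_i(g)=\mathrm E[(|H|-g)^i;|H|>g]$, and let $g_0$ be the smallest $g\ge0$ with $m_0(g)\le\Delta$. Changing variables from $\lambda$ to $g$ gives
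$$\kappa=2\int_{g_0}^\infty p_H(g)\,\mathrm E|\nu(g)H-1|\,dg,\qquad\nu^2=\frac{m_0+m_1^2/(\Delta-m_2)}{\Delta-m_0}.$$
As an informal check, a coarse quadrature gives $\kappa\approx1.63$ at $\Delta=1.1$. Mairal and Yu [17] report 1615 segments for a pure-noise instance with $M=1100$ and $N=1000$.

## IV. Proof of Theorem III.1

### A. Geometry of the Path

Put $\hat{\mathbf w}=\hat{\mathbf x}-\mathbf x$. The residual $\mathbf u=\mathbf v-\mathbf A\hat{\mathbf w}$ is the same for all minimizers. Optimality and comparison with $s_0\mathbf 1$ give
$$\mathbf A^{\mathsf T}\mathbf u\in\lambda\,\partial f(\hat{\mathbf x}),\qquad\|\mathbf u\|\le\|\mathbf y-s_0\mathbf A\mathbf 1\|.\tag{14}$$
If $\mathbf u(\lambda)=\mathbf 0$ for one $\lambda$, then $\mathbf y\in\mathbf AI_0^N$ and $\mathbf u\equiv\mathbf 0$. This has exponentially small probability by Lemma II.2(b), and probability zero if $I_0$ is a point. Suppose that it does not occur.

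Uniqueness follows from general position, as in [27]. Almost surely, any $M$ or fewer columns are independent, and no nonzero $\mathbf p$ makes $M+1$ of the numbers $\mathbf a_n^{\mathsf T}\mathbf p$ slopes. Indeed, $M$ such equations determine $\mathbf p$, and the remaining one then has probability zero. Hence $\mathbf a_n^{\mathsf T}\mathbf u/\lambda$ is a slope for at most $M$ indices. The other coordinates are fixed by (14), and linear independence fixes the rest.

The *pattern* of $\hat{\mathbf x}$ records the knot or open linear piece that contains each coordinate. Let $S$ be the set of coordinates not at knots, and let $\boldsymbol\theta$ be their slopes. Let $\mathbf P_S$ project onto the range of $\mathbf A_S$, and put $\mathbf P_S^\perp=\mathbf I-\mathbf P_S$. Then
$$\mathbf u=\mathbf P_S^\perp(\mathbf v-\mathbf A_{S^c}\hat{\mathbf w}_{S^c})+\lambda\mathbf A_S(\mathbf A_S^{\mathsf T}\mathbf A_S)^{-1}\boldsymbol\theta.\tag{15}$$
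For a given pattern, the optimality conditions are linear in $(\lambda,\hat{\mathbf x})$. Each pattern therefore occupies an interval of $\lambda$, on which $\hat{\mathbf x}$ is affine. Uniqueness gives continuity.

Away from finitely many points, (15) yields
$$\mathbf u'=\frac{\mathbf P_S\mathbf u}{\lambda},\qquad\|\mathbf u'\|^2=\frac{(\|\mathbf u\|^2)'}{2\lambda}=-\frac{d}{d\lambda}f(\hat{\mathbf x}).\tag{16}$$
Define
$$\mathbf e=\frac{\mathbf u}{\|\mathbf u\|},\quad\beta_N=\frac{\|\mathbf u\|}{\sqrt N},\quad b_N=\frac{\mathbf v^{\mathsf T}\mathbf u}{N\sigma^2},\quad g_N=\frac\lambda{\beta_N},\quad\mu_N=\frac{b_N}{\beta_N},\quad\gamma_N=\|\mathbf P_S\mathbf e\|^2.$$
By (16),
$$\frac{\lambda\beta_N'}{\beta_N}=\gamma_N,\qquad\frac{\lambda g_N'}{g_N}=1-\gamma_N,\qquad\omega_N:=\|\mathbf e'\|=\frac{\sqrt{\gamma_N(1-\gamma_N)}}{\lambda}.\tag{17}$$

As a function of $\mathbf v$, the residual is the gradient of a Moreau envelope, so it is 1-Lipschitz. By (15), its Jacobian is $\mathbf P_S^\perp$ almost everywhere on $\{\mathbf u\ne\mathbf 0\}$. Thus (5) gives, for fixed $\lambda$,
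$$b_N=(M-|S|)/N+o_{\rm P}(1).\tag{18}$$

### B. Fixing One Coordinate

Let $\mathbf U_{n,\lambda}$ be the residual of the problem with column $n$ deleted, as a function of its noise vector. Fix coordinate $n$ of (2) at a value $s\in\operatorname{dom}f$, and put $\delta=x_n-s$. What remains is the *reduced problem*. It has $N-1$ columns and noise $\tilde{\mathbf v}=\mathbf v+\delta\mathbf a_n$, whose variance given $\mathbf x$ is $\tilde\sigma^2=\sigma^2+\delta^2/N$. We mark its quantities with tildes, so that $\tilde{\mathbf u}(\lambda)=\mathbf U_{n,\lambda}(\tilde{\mathbf v})$. Section IV-A applies to it.

Let $T_n(s,\lambda)=\mathbf a_n^{\mathsf T}\tilde{\mathbf u}(\lambda)$. This function is $\|\mathbf a_n\|^2$-Lipschitz in $s$. The optimal value of the reduced problem is convex in $s$, with derivative $-T_n$. Hence, when the minimizer of (2) is unique,
$$\hat x_n(\lambda)>s\iff T_n(s,\lambda)>\lambda f'_+(s),\qquad\hat x_n(\lambda)<s\iff T_n(s,\lambda)<\lambda f'_-(s).\tag{19}$$

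Gaussian regression of $\mathbf a_n$ on $\tilde{\mathbf v}$ gives
$$\mathbf a_n=\frac{\delta\tilde{\mathbf v}}{N\tilde\sigma^2}+\frac{\sigma\boldsymbol\xi}{\tilde\sigma\sqrt N},\qquad T_n(s,\lambda)=\delta\tilde b(\lambda)+\frac{\sigma}{\tilde\sigma\sqrt N}\boldsymbol\xi^{\mathsf T}\tilde{\mathbf u}(\lambda).\tag{20}$$
Here $\boldsymbol\xi$ is standard Gaussian and independent of the $\sigma$-field $\mathcal F$ generated by $\mathbf x$, $\tilde{\mathbf v}$ and the other columns. Thus $T_n(s,\cdot)$ is exactly Gaussian given $\mathcal F$.

For a level $(s,\pm)$ with slope $Q$, let $k_n(\Lambda)$ count the switches of the corresponding condition on $T_n$ in (19). If $\tilde{\mathbf u}\equiv\mathbf 0$, this count is zero. Otherwise, Lemma II.1 applies to $\boldsymbol\xi^{\mathsf T}\tilde{\mathbf e}$ on each affine piece of $\tilde{\mathbf u}$, and gives
$$R_N(\Lambda):=\mathrm E[k_n(\Lambda)\mid\mathcal F]=\int_\Lambda p_H(\tilde h)\,\mathrm E_H|\tilde\omega H-\tilde h'|\,d\lambda,\qquad\tilde h=\frac{\tilde\sigma}{\sigma}(Q\tilde g-\delta\tilde\mu).\tag{21}$$

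Put $V_N=1+\|\tilde{\mathbf v}\|/\sqrt N$. Since $\tilde\mu=\tilde{\mathbf v}^{\mathsf T}\tilde{\mathbf e}/(\sqrt N\tilde\sigma^2)$, we have $|\tilde\mu|\le CV_N$ and $|\tilde\mu'|\le CV_N\tilde\omega$. Therefore
$$R_N(\Lambda)\le C\int_\Lambda p_H(\tilde h)\big(V_N\tilde\omega+|Q|\tilde g'\big)\,d\lambda,\qquad|\tilde h|\ge|Q|\tilde g-CV_N.\tag{22}$$
By (17), $\tilde\omega\le1/(2\lambda)$ and $\tilde g$ is nondecreasing. Substituting $t=|Q|\tilde g$ in the second term gives
$$R_N([\lambda_1,\lambda_2])\le CV_N\big(1+\log(\lambda_2/\lambda_1)\big).\tag{23}$$

### C. Finitely Many Parameter Values

**Lemma IV.1.** In probability, $b_N(\lambda)\to b(\lambda)$ and
$$\Gamma_N(\lambda_1,\lambda_2):=\mathbf u(\lambda_1)^{\mathsf T}\mathbf u(\lambda_2)/N\to\beta(\lambda_1)\beta(\lambda_2)\rho(\lambda_1,\lambda_2).$$
The finite-dimensional laws of $(x_n,T_n)_{n=1,2}$ converge to those of two independent copies of $(X,T)$, where $T(s,\lambda)=\beta(\lambda)H_\lambda+(X-s)b(\lambda)$.

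*Proof:* Fix finitely many values of $\lambda$, on which the constants may depend.

*Step 1: A priori bounds.* In the box case, $\hat{\mathbf w}$ has bounded entries. In the unconstrained case, comparison with $s_0\mathbf 1$ gives $\mathrm E\|\hat{\mathbf w}\|_1\le CN$. By exchangeability and Lemma II.2(a), in both cases
$$\mathrm E|\hat w_n|\le C,\qquad\|\hat{\mathbf w}\|^2=O_{\rm P}(N).\tag{24}$$

We also have $\beta_N\ge c$ with probability tending to one. By (14), at most $C\|\mathbf u\|^2$ coordinates of $\hat{\mathbf x}$ lie outside $I_0$. In the box case, projecting $\hat{\mathbf x}$ onto $I_0^N$ shows that $\operatorname{dist}(\mathbf y,\mathbf AI_0^N)\le C\|\mathbf u\|$, and Lemma II.2(b) applies. In the unconstrained case, $|S|/N\le C\beta_N^2$ and $b_N\le C\beta_N$, so (18) gives the claim.

*Step 2: Expansion of $T_n$.* Write $\mathbf U=\mathbf U_{n,\lambda}$ and $Y=\mathbf a_n^{\mathsf T}[\mathbf U(\mathbf v+\delta\mathbf a_n)-\mathbf U(\mathbf v)]$. The gradient of $Y$ in $\mathbf a_n$ has norm at most $2|\delta|\|\mathbf a_n\|$. By the Poincaré inequality, its variance over $\mathbf a_n$ is $O(1/N)$. Its mean over $\mathbf a_n$ is $(\delta/N)\mathrm E_{\mathbf a_n}\operatorname{div}\mathbf U(\tilde{\mathbf v})$.

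Apply (5) to $\tilde{\mathbf v}$, and then replace $\tilde{\mathbf v}$ by $\mathbf v$ using the Lipschitz property. This shows that the mean equals $\delta\,\mathbf v^{\mathsf T}\mathbf U(\mathbf v)/(N\sigma^2)$ up to $O(N^{-1/2})$ in $L^1$. Moreover, $\mathbf u=\mathbf U(\mathbf v-\hat w_n\mathbf a_n)$, so $\|\mathbf u-\mathbf U(\mathbf v)\|=O_{\rm P}(1)$ by (24).

Let $\mathbf u^\circ$ be the residual with columns 1 and 2 deleted and noise $\mathbf v$. For $n=1,2$, the same argument gives $\|\mathbf U(\mathbf v)-\mathbf u^\circ\|=O_{\rm P}(1)$. This difference is independent of $\mathbf a_n$. Hence
$$T_n(s,\lambda)=\mathbf a_n^{\mathsf T}\mathbf u^\circ(\lambda)+(x_n-s)b_N(\lambda)+o_{\rm P}(1),\qquad n=1,2.\tag{25}$$
Replacing $\mathbf u$ by $\mathbf u^\circ$ changes $\Gamma_N$ and $b_N$ by $o_{\rm P}(1)$.

*Step 3: Subsequential limits.* Take a subsequence along which $(\Gamma_N,b_N)$ converges in law to a possibly random limit $(\bar\Gamma,\bar b)$. Step 1 and (18) give $\bar\Gamma(\lambda,\lambda)>0$ and $\bar b\ge0$.

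By (25), the pairs $(x_n,T_n)_{n=1,2}$ converge, jointly with $(\Gamma_N,b_N)$, to conditionally independent copies of $(X,G+(X-s)\bar b)$. Here $G\sim\mathcal N(0,\bar\Gamma)$ is conditionally independent of $X$. By exchangeability and a second-moment computation, the empirical laws over $n\le N$ converge jointly to this conditional law. Bars will denote conditional probabilities and expectations.

Since $G(\lambda)$ has no atoms, (18) and (19) give
$$\Delta-\bar b=1-\sum_{r\text{ a knot}}\overline{\Pr}\big(G+(X-r)\bar b\in\lambda\,\partial f(r)\big).\tag{26}$$
We claim that $\bar b>0$ almost surely. In the box case, the intervals $\partial f(r)$ tile $\mathbb R$, so $\bar b=0$ would give $\Delta=0$. In the unconstrained case, for every $s$,
$$\liminf_N\Pr(\hat x_1>s)\ge\Pr\big(\bar b=0,\ G>\lambda\max f'_+\big),$$
and (24) forces $\Pr(\bar b=0)=0$.

Now apply (19) on finer and finer grids of $s$, and use $\mathbf a_n^{\mathsf T}\mathbf u=T_n(\hat x_n,\lambda)$. The empirical law of $(\hat w_n,\mathbf a_n^{\mathsf T}\mathbf u)$ converges, jointly over the chosen parameters, to the conditional law of $(W,G-\bar bW)$. Here $W$ minimizes $\bar bw^2/2-Gw+\lambda f(X+w)$.

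*Step 4: Identification.* We have the exact identity
$$\mathbf u(\lambda_1)^{\mathsf T}\mathbf u(\lambda_2)=\mathbf v^{\mathsf T}\mathbf u(\lambda_2)-\hat{\mathbf w}(\lambda_1)^{\mathsf T}\mathbf A^{\mathsf T}\mathbf u(\lambda_2).$$
One of $\hat{\mathbf w}$ and $\mathbf A^{\mathsf T}\mathbf u$ has bounded entries, and the other has squared norm $O_{\rm P}(N)$. We may therefore divide by $N$ and pass to the limit:
$$\bar\Gamma_{12}=\sigma^2\bar b_2-\bar{\mathrm E}[W_1G_2]+\bar b_2\bar{\mathrm E}[W_1W_2].$$
Integration by parts and (26) give $\bar{\mathrm E}[W_1G_2]=\bar\Gamma_{12}(\Delta-\bar b_1)/\bar b_1$. Thus
$$\Delta\bar\Gamma_{12}=\bar b_1\bar b_2\big(\sigma^2+\bar{\mathrm E}[W_1W_2]\big).$$
Set $\beta=\bar\Gamma(\lambda,\lambda)^{1/2}$ and $\mu=\bar b/\beta$. The diagonal equations and (26) become (7), and the off-diagonal equations become (10). By Lemmas III.1 and III.2, the limit is deterministic and does not depend on the subsequence. ∎

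### D. Convergence of the Velocities

Formula (21) involves derivatives, which Lemma IV.1 does not control. We obtain them from (16).

For fixed $\lambda$, $\|\tilde{\mathbf u}-\mathbf u\|\le|\hat x_n-s|\|\mathbf a_n\|=O_{\rm P}(1)$. The reduced problem therefore has the same limiting inner products. By (14) and (16), $\tilde\beta$ and $\tilde b$ have Lipschitz constants $O_{\rm P}(1)$ on $\Lambda$, so they converge uniformly in probability. Integration by parts gives
$$\frac1N\int_\Lambda\|\tilde{\mathbf u}'\|^2d\lambda=\int_\Lambda\frac{(\tilde\beta^2)'}{2\lambda}d\lambda\ \xrightarrow{\rm P}\ \int_\Lambda\frac{\gamma\beta^2}{\lambda^2}d\lambda.\tag{27}$$

Let $\mathbf p$ be the piecewise linear interpolant of $\tilde{\mathbf u}$ on a partition $(\lambda_i)$ of $\Lambda$. By Lemma IV.1,
$$\frac1N\int_\Lambda\|\mathbf p'\|^2d\lambda\ \xrightarrow{\rm P}\ \sum_i\frac{(\beta_{i+1}-\beta_i)^2+2\beta_i\beta_{i+1}(1-\rho(\lambda_i,\lambda_{i+1}))}{\lambda_{i+1}-\lambda_i}.$$
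By (11), as the mesh tends to zero this sum tends to $\int_\Lambda(\beta'^2+\beta^2\omega^2)$. That integral equals the limit in (27), because $\gamma^2+\gamma(1-\gamma)=\gamma$.

On each cell, $\mathbf p'$ is the average of $\tilde{\mathbf u}'$. Hence
$$\frac1N\int_\Lambda\|\tilde{\mathbf u}'-\mathbf p'\|^2=\frac1N\int_\Lambda\|\tilde{\mathbf u}'\|^2-\frac1N\int_\Lambda\|\mathbf p'\|^2,$$
which tends to zero in probability when first $N\to\infty$ and then the mesh tends to zero. We may thus replace $\tilde{\mathbf u}'$ by difference quotients. In $L^2(\Lambda)$ and in probability, this gives
$$\frac{\sqrt{\tilde\gamma}\,\tilde\beta}{\lambda}=\frac{\|\tilde{\mathbf u}'\|}{\sqrt N}\to\frac{\sqrt\gamma\,\beta}{\lambda},\qquad\tilde b'=\frac{\tilde{\mathbf v}^{\mathsf T}\tilde{\mathbf u}'}{N\tilde\sigma^2}\to b'.$$
By (17), the functions $\tilde\omega,\tilde g',\tilde\mu'$ converge in $L^1(\Lambda)$ to $\omega,g',\mu'$, in probability. The variables $R_N(\Lambda)$ are uniformly integrable by (23). Passing to the limit in (21) proves
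$$\mathrm E\,k_n(\Lambda)\to\kappa_j(\Lambda).\tag{28}$$

### E. Completion of the Proof

By (14), (16) and (20), $\mathrm E\int_\Lambda(\partial_\lambda T_n(s,\lambda))^2d\lambda\le C$ for fixed $s$. The convergence in Lemma IV.1 therefore holds in $C(\Lambda)$. Choose a countable dense set of values $s$ that contains the given levels. By Skorokhod's representation, we may assume that $x_n$ converges and that $T_n(s,\cdot)$ converges uniformly, almost surely, for all these $s$ and for $n=1,2$.

If $\hat X(\lambda)\ge s+\eta$, then $T(s,\lambda)\ge\lambda f'_+(s)+\eta\min_\Lambda b$. The symmetric statement holds if $\hat X(\lambda)\le s-\eta$. Using (19) on a finite grid of $s$, we conclude that $\hat x_n$ converges uniformly to its copy of $\hat X$.

For the level $(s,+)$, the event $\{\hat X(\lambda)>s\}$ equals $\{H_\lambda>h(\lambda)\}$, and similarly for $(s,-)$. Lemmas II.1 and III.2 give $\mathrm EK_j(\hat X)=\kappa_j(\Lambda)$. Strict sign alternations persist under uniform convergence, so $\liminf k_n\ge K_j(\hat X)$. With (28), this implies $k_n\to K_j(\hat X)$ in $L^1$.

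Consequently, the summands of (13) for $n=1,2$, with the counts written as $k_n$, are uniformly integrable and converge to independent limits. Truncation, exchangeability and Chebyshev's inequality prove (13). ∎

## V. Proof of Theorem III.2

All slopes are now nonzero, and all residuals are nonzero almost surely. We bound (21) at both ends of the path.

### A. An Estimate Near Interpolation

**Lemma V.1.** For $\lambda>0$ and $0<\eta<1$, the reduced problem at any knot satisfies
$$\mathrm E[1-\tilde\gamma(\lambda);\ \tilde g(\lambda)\ge\eta]\le C\eta^{-3}\lambda,$$
where $C$ does not depend on $\lambda$ or $\eta$.

*Proof:* Condition on $\mathbf x$, and use the notation of Section IV-A for the reduced problem. Fix a pattern with $k=|S|\in[1,M-1]$. It fixes $\mathbf w_{S^c}$. For $\mathbf t\in\mathbb R^k$, let $(\mathbf u,\mathbf w_S)$ solve
$$\mathbf A_S^{\mathsf T}\mathbf u=\mathbf t,\qquad\mathbf u+\mathbf A\mathbf w=\mathbf v.$$
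For fixed $\mathbf A$, the map $(\mathbf u,\mathbf w_S)\mapsto(\mathbf t,\mathbf v)$ has absolute Jacobian $\det(\mathbf A_S^{\mathsf T}\mathbf A_S)$. By change of variables and Fubini's theorem, for almost every $\mathbf t$ the law of $(\mathbf u,\mathbf w_S,\mathbf A)$ on $\{\mathbf u\neq\mathbf 0\}$ is
$$p_{\mathbf A_S^{\mathsf T}\mathbf u}(\mathbf t)\,p_{\mathbf v}(\mathbf u+\mathbf A\mathbf w)\det(\mathbf A_S^{\mathsf T}\mathbf A_S)\,\Pr(d\mathbf A\mid\mathbf A_S^{\mathsf T}\mathbf u=\mathbf t)\,d\mathbf u\,d\mathbf w_S.\tag{29}$$
The densities and the conditional law here are those for deterministic $\mathbf u$. When tested against continuous functions with compact support in $\{\mathbf u\ne\mathbf 0\}$, both sides are continuous in $\mathbf t$. So (29) also holds at $\mathbf t=\lambda\boldsymbol\theta$.

Put $\mathbf z=\mathbf A^{\mathsf T}\mathbf e$, and let $\mathbf G$ consist of the other $M-1$ rows of $\mathbf A$ in an orthonormal basis that starts with $\mathbf e$. Whether the pattern is optimal depends only on $(\mathbf u,\mathbf w,\mathbf z)$. Given these variables, (29) shows that $\mathbf G$ has the law of i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ rows, reweighted by $\det(\mathbf G_S^{\mathsf T}\mathbf G_S+\mathbf z_S\mathbf z_S^{\mathsf T})$, where
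$$\boldsymbol\Sigma=(N\mathbf I+\mathbf w\mathbf w^{\mathsf T}/\sigma^2)^{-1}\preceq\mathbf I/N.$$

The matrix determinant lemma gives
$$1-\gamma_N=\frac{\det(\mathbf G_S^{\mathsf T}\mathbf G_S)}{\det(\mathbf G_S^{\mathsf T}\mathbf G_S+\mathbf z_S\mathbf z_S^{\mathsf T})}.$$
Before reweighting, the Cauchy–Binet formula shows that the numerator has mean $\frac{(M-1)!}{(M-1-k)!}\det\boldsymbol\Sigma_{SS}$. The mean of the denominator exceeds this by $\frac{(M-1)!}{(M-k)!}\det\boldsymbol\Sigma_{SS}\cdot\mathbf z_S^{\mathsf T}\boldsymbol\Sigma_{SS}^{-1}\mathbf z_S$. Since $N\|\mathbf z_S\|^2=g_N^2\|\boldsymbol\theta\|^2\ge cg_N^2k$, on $\{g_N\ge\eta\}$ we obtain
$$\mathrm E[1-\gamma_N\mid\mathbf u,\mathbf w,\mathbf z]=\frac{M-k}{M-k+\mathbf z_S^{\mathsf T}\boldsymbol\Sigma_{SS}^{-1}\mathbf z_S}\le C\eta^{-2}\,\frac{M-k}{M}.\tag{30}$$
The final bound is trivial for $k=0$ and $k=M$.

Let $\Pi$ project onto the ball of radius $\lambda\sqrt N/\eta$. The divergence of $\mathbf v\mapsto\Pi(\mathbf u)$ equals $M-|S|$ almost everywhere on $\{g_N\ge\eta\}$. Elsewhere it is the trace of a product of two positive semidefinite matrices, so it is nonnegative. Integration by parts gives
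$$\sigma^2\mathrm E[M-|S|;\ g_N\ge\eta]\le\mathrm E[\mathbf v^{\mathsf T}\Pi(\mathbf u)]\le C\lambda N/\eta.$$
Summing (30) over the patterns and using this bound proves the lemma. ∎

### B. The Two Ends of the Path

For a reduced problem at a knot, define three events in $\mathcal F$:

- $\Omega_0$: its matrix has norm at most $C$, and $V_N\le C$;
- $\Omega_1$: for all $\lambda$, $\tilde\beta\ge\eta$ and the value of $f$ at its solution is at most $N/\eta$;
- $\Omega_2$: for all $\lambda$, $\tilde g\ge\eta$.

Put $\Omega=\Omega_0\cap(\Omega_1\cup\Omega_2)$. On $\Omega_0$, (14) gives $\tilde g\ge c\lambda$. Since $Q\neq0$, (22) implies
$$R_N([1/a,\infty))\to0\quad\text{as }a\downarrow0,\ \text{uniformly in }N\text{ and on }\Omega_0.\tag{31}$$

Let $a\le1$. On $\Omega_1$, (16) gives $\int_0^\infty\|\tilde{\mathbf u}'\|^2\le N/\eta$. Since $\tilde\omega\le\|\tilde{\mathbf u}'\|/\|\tilde{\mathbf u}\|$, we get $\int_0^a\tilde\omega\le\eta^{-3/2}\sqrt a$. Also $\tilde g(a)\le a/\eta$.

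On $\Omega_0\cap\Omega_2$, the second inequality of (22) gives $p_H(\tilde h)|Q|\tilde g\le C$. By (17), the integrand in (22) is then at most $C\sqrt{1-\tilde\gamma}/\lambda$. Lemma V.1 and Jensen's inequality bound its mean on this event by $C\eta^{-3/2}\lambda^{-1/2}$. Combining the two cases,
$$\mathrm E[R_N((0,a]);\Omega]\le C\eta^{-3/2}\sqrt a.\tag{32}$$

### C. Noncritical Measurement Ratios

Suppose that $\Delta\ne\Delta_{\rm c}$. We claim that $\Pr(\Omega^c)\le e^{-cN}$ for some constant $\eta>0$. In checking this, we omit tildes.

If $\Delta>\Delta_{\rm c}$, Lemma II.2(b) or (d) gives $\|\mathbf u\|\ge c\sqrt N$ for all $\lambda$. The box, or the singular value bound, gives $\|\hat{\mathbf w}\|\le C\sqrt N$. So $\Omega_1$ holds.

If $\Delta<\Delta_{\rm c}$ in the box case, (14) gives, for every $\mathbf s$ in the box,
$$\mathbf u^{\mathsf T}(\mathbf A\mathbf s-\mathbf y)\le\mathbf u^{\mathsf T}\mathbf A(\mathbf s-\hat{\mathbf x})\le C\lambda N.\tag{33}$$
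By Lemma II.2(c), $\|\mathbf u\|\le C\lambda\sqrt N$. In the unconstrained case, the same bound follows from $c\|\mathbf u\|\le\|\mathbf A^{\mathsf T}\mathbf u\|\le C\lambda\sqrt N$. So $\Omega_2$ holds, and the claim follows.

With probability tending to one, $\Omega$ therefore holds for all coordinates and knots at once. By Appendix D, $B_N$ is the sum of the corresponding counts $k_n$. By (31) and (32), on this event the expected number of breakpoints outside $[a,1/a]$ is at most $N\varepsilon(a)$, where $\varepsilon(a)\to0$.

Corollary III.1 and Fatou's lemma, applied to compact subintervals of the two tails, show that the tails contribute at most $\varepsilon(a)$ to $\kappa$. Hence $\kappa<\infty$. Applying the corollary on $[a,1/a]$ and letting $a\downarrow0$ proves part 1.

### D. The Critical Measurement Ratio

*Upper bound.* Take $\eta=N^{-4}$. We show that $\Pr(\Omega^c)=o(1/N)$ using the small-ball bounds.

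In the box case, except with probability $o(1/N)$, the reduced observation is at distance at least $N^{-3}$ from the boundary of the image of the box. If it lies outside the image, $\Omega_1$ holds. If it lies inside, (33) gives $\Omega_2$.

In the unconstrained case, the smallest singular value is at least $N^{-3}$ except with probability $O(N^{-2})$, as one sees from a square submatrix. If $M\le N-1$, this gives $\Omega_2$. If $M>N-1$, the noise is also at distance at least $N^{-3}$ from the range of the matrix, except with probability $O(N^{-3})$. On $\Omega_0$, this gives $\Omega_1$.

Now use (32) with $a=N^{-12}$, (31) for large $\lambda$, and (23) in between. Markov's inequality gives $B_N=O_{\rm P}(N\log N)$.

*Divergence in the box case.* Let $\lambda\downarrow0$ in (7). The parameter $\mu$ stays in a compact subset of $(0,\infty)$, and $g$ decreases to some $g_0\geq0$. Let $W_0$ be the unique minimizer of $\mathcal J$ over the box. Then $\mathcal J(W_0)=0$, and its optimality condition says that $W_0=w(X,H;\mu_0,0)$, where $\Delta/\mu_0^2=\sigma^2+\mathrm EW_0^2$.

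Comparison with $W_0$ in (34) of Appendix B gives $\beta^2\le C\lambda$. Since $\beta=\mathcal J(W)$, strong convexity gives $W\to W_0$ and $\mu\to\mu_0$. Thus also $W_0=w(X,H;\mu_0,g_0)$. With positive probability, $X+W_0$ is not a knot, and there $H=\mu_0W_0=H-g_0\theta$. So $g_0=0$.

It follows that $\Theta\to\Theta_0>0$. By (9), $d\beta/dg=g\Theta/\mu$, and hence $\beta\sim g^2\Theta_0/(2\mu_0)$. Therefore $g^2\Theta/b\to2$ and $\gamma\to2/3$.

*Divergence in the unconstrained case.* Here $\Delta=1$. Write $\mu W=H-g\vartheta$, where $\vartheta\in\partial f(X+W)$ and $|\vartheta|\le\bar q:=\sum_\ell q_\ell$. The equations (7) become
$$b=g\,\mathrm E[H\vartheta],\qquad\sigma^2\mu^2=2b-g^2\mathrm E\vartheta^2.$$
In particular, $\mu\le2\beta/\sigma^2$. If $g$ had a positive limit as $\lambda\downarrow0$, then $\beta$, $\mu$ and $b$ would tend to zero. This would contradict
$$b=\Pr(\mathcal A^c)\ge\Pr\big(H\in\mu(s_0-X)+g\,\partial f(s_0)\big).$$
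So $g\to0$. Then $\mu\to0$ and $\vartheta\to\bar q\operatorname{sign}H$. With $c_0=\bar q\,\mathrm E|H|$, we obtain
$$b\sim c_0g,\qquad\sigma^2\mu^2\sim2c_0g,\qquad\mathrm E[\theta W;\mathcal A]\sim c_0/\mu,\qquad D\to\sigma^2.$$
Therefore $g^2\Theta/b\to1/2$ and $\gamma\to1/3$.

In both cases, $\lambda\omega\to\sqrt2/3$ and $h$ stays bounded. Since $\mathrm E_H|\omega H-h'|\ge\omega\,\mathrm E|H|$, the integrand in (12) is at least $c/\lambda$ near zero. Thus $\kappa=\infty$, and Corollary III.1 gives $B_N/N\to\infty$ in probability. ∎

## VI. Conclusion

In the Gaussian model with positive noise, the decoupling theorem of [1] holds for solution paths on compact parameter intervals, together with their crossing counts. If the regularizer has a unique minimizer, the whole path has linear complexity exactly when the measurement ratio differs from the interpolation threshold. At the threshold we have proved superlinear growth and an $N\log N$ upper bound, but not the exact order. Our argument uses the Gaussianity of both the matrix and the noise through (20), and it varies the parameters $q_\ell$ only along a ray. Removing these restrictions is left for future work.

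## Appendix A: Proofs of Lemmas II.1 and II.2

*Lemma II.1:* Almost surely, $Z-h$ is nonzero at all points of the dyadic partitions of $\Lambda$. By the absence of tangencies, it takes both signs in every neighborhood of each zero. All three counts are therefore the increasing limit of the number of sign changes along these partitions.

Write $Z_\lambda=Z_1\cos\tau-Z_2\sin\tau$ and $Z_{\lambda+t}=Z_1\cos\tau+Z_2\sin\tau$, where $Z_1,Z_2$ are independent standard Gaussians and $2\tau=\omega t+o(t)$. A sign change occurs when $Z_1\cos\tau$ lies between $h(\lambda)+Z_2\sin\tau$ and $h(\lambda+t)-Z_2\sin\tau$. Uniformly in $\lambda$, this has probability $t\,p_H(h)\mathrm E|\omega H-h'|+o(t)$. Summation and monotone convergence finish the proof. ∎

*Lemma II.2:* Part (d) and the first two bounds of (a) are standard [28]. So is the bound $\|\mathbf A\mathbf w\|\ge c\|\mathbf w\|$ for all $\lfloor c'N\rfloor$-sparse $\mathbf w$, for a small constant $c'>0$. Removing the $\lfloor c'N\rfloor$ largest entries of any $\mathbf w$ leaves a vector of norm at most $C\|\mathbf w\|_1/\sqrt N$. This proves the last bound of (a).

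For (b) and (c), write $\mathbf A\mathbf s-\mathbf y=\mathbf G\mathbf p$, where $\mathbf G=[\sqrt N\mathbf A,-\mathbf v/\sigma]$ and $\mathbf p=((\mathbf s-\mathbf x)/\sqrt N,\sigma)$. Apply Gordon's inequality to $\mathbf G$ for (b) and to $\mathbf G^{\mathsf T}$ for (c). Up to a sign change of $\boldsymbol\xi_2$, the auxiliary values are at least $d_N$ and $-d_N$, respectively, where
$$d_N=\min_{\mathbf s\in I^N}\{\|\boldsymbol\xi_1\|\|\mathbf p\|-\boldsymbol\xi_2^{\mathsf T}\mathbf p\},\qquad\boldsymbol\xi_1\in\mathbb R^M.$$
As in [1], write $\|\mathbf p\|=\min_\alpha(\alpha/2+\|\mathbf p\|^2/(2\alpha))$, with $\alpha$ in a fixed compact subset of $(0,\infty)$. Replace $\|\boldsymbol\xi_1\|/\sqrt N$ by $\sqrt\Delta$. The minimization over $\mathbf s$ then separates and gives an average of i.i.d. sub-Gaussian terms that are uniformly Lipschitz in $\alpha$. A finite net and Chernoff's bound show that $d_N/\sqrt N\to\min_{X+W\in I}\mathcal J(W)$, with exponentially small deviation probabilities. The limit has the sign of $\Delta-\Delta(I)$. Deleting a column or changing $\sigma^2$ by $O(1/N)$ does not affect these arguments. ∎

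## Appendix B: Proof of Lemma III.1

Consider the convex problem on $L^2$
$$\min_W\ \tfrac12\mathcal J(W)_+^2+\lambda\,\mathrm Ef(X+W).\tag{34}$$
Its sublevel sets are bounded. In the unconstrained case, this follows from the growth of $f$ and the bound $\mathrm E[HW]\le t\,\mathrm E|W|+\|(|H|-t)_+\|_{L^2}\|W\|_{L^2}$ with $t$ large. A minimizer therefore exists.

With $\mu^2=\Delta/(\sigma^2+\mathrm EW^2)$, the optimality condition is
$$\mathcal J(W)_+\,(H-\mu W)\in\lambda\,\partial f(X+W).$$
So solutions of (7) correspond exactly to minimizers with $\beta=\mathcal J(W)>0$. A minimizer with $\mathcal J(W)\le0$ must satisfy $X+W\in I_0$, which (4) excludes. Strict convexity of $\mathcal J$ then gives uniqueness. If (4) fails, some $W$ attains the value $\lambda\min f$, and no minimizer has $\mathcal J(W)>0$.

In the box case,
$$\min_\alpha F(\alpha,\beta)=\min_W\{\beta\mathcal J(W)+\lambda\mathrm Ef(X+W)\}-\beta^2/2.$$
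By strong convexity, the minimizer $W_\beta$ is unique and continuous in $\beta>0$. The optimal $\alpha$ satisfies $\alpha^2=\sigma^2+\mathrm EW_\beta^2$. The displayed function of $\beta$ is strictly concave, with derivative $\mathcal J(W_\beta)-\beta$. It therefore has a positive maximizer exactly when (7) has a solution. This proves the equivalence with [1].

The function (6) is locally Lipschitz and piecewise smooth in $(\mu,g)$. By dominated convergence, $(\mu,g)\mapsto W$ is $C^1$ into $L^2$, with
$$dW=-1_{\mathcal A}\,(W\,d\mu+\theta\,dg)/\mu.\tag{35}$$
At a solution, the $\mu$-derivative of $\sigma^2+\mathrm EW^2-\Delta/\mu^2$ is $2D/\mu>0$. The implicit function theorem gives a local $C^1$ function $\mu(g)$ with $d\mu/dg=\mathrm E[\theta W;\mathcal A]/D$. Along this curve, $\beta=\mathcal J(W)$ satisfies
$$d\beta=\mathrm E[(\mu W-H)\,dW]=-g\,\mathrm E[\theta\,dW;\mathcal A]=(g\Theta/\mu)\,dg.$$
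Hence $\lambda=g\beta$ has a positive derivative in $g$. Inverting and using uniqueness gives the $C^1$ dependence on $\lambda$ and (9). ∎

## Appendix C: Proof of Lemma III.2

Put $V_\lambda=\mu(\lambda)w_\lambda$. Let $\Psi(t)$ be the right side of (10) when the correlation is $t$. By (7) and Cauchy–Schwarz, $|\Psi|\le\Delta$. Gaussian interpolation gives
$$0\le\Psi'(t)=\Pr\nolimits_t(\mathcal A_1\cap\mathcal A_2)\le\Delta-b(\lambda_1),$$
where $\mathcal A_i$ is the event that $X+w_{\lambda_i}(X,Z_i)$ is not a knot. So $\Psi/\Delta$ is a contraction of $[-1,1]$, and $\rho$ exists and is unique. Applied entrywise, these contractions send correlation matrices to correlation matrices. Iterating from the all-ones matrix shows that $\rho$ is positive semidefinite with unit diagonal.

Using (7) and $\Psi(\rho)=\Delta\rho$, we obtain
$$\int_\rho^1(\Delta-\Psi'(t))\,dt=\Delta-\Psi(1)=\tfrac12\sigma^2(\mu_1-\mu_2)^2+\tfrac12\mathrm E\big(V_{\lambda_1}(X,H)-V_{\lambda_2}(X,H)\big)^2.$$
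The integrand is at least $b(\lambda_1)$, so $1-\rho=O(|\lambda_1-\lambda_2|^2)$ locally uniformly. Kolmogorov's criterion gives a continuous version of the process.

Given $X$, the event $\mathcal A$ is a finite union of intervals in $H$ whose endpoints are continuous in $\lambda$. The integrand therefore tends to $b(\lambda_1)$ as $\lambda_2\to\lambda_1$, locally uniformly. By (35), $\partial_\lambda V_\lambda=\mu'W1_{\mathcal A^c}-g'\theta1_{\mathcal A}$. The expansion in (11) thus holds with
$$b\,\omega^2=D\mu'^2+g'^2\mathrm E[\theta^2;\mathcal A]=g'^2\Theta.$$
By (9), $g'=(1-\gamma)g/\lambda$ and $g^2\Theta/b=\gamma/(1-\gamma)$. Hence $\omega^2=\gamma(1-\gamma)/\lambda^2$. ∎

## Appendix D: Proof of Corollary III.1

We show that, almost surely on $\{\mathbf u\not\equiv\mathbf 0\}$, breakpoints correspond one-to-one to switches at knot levels. The corollary then follows from (13).

If no such switch occurs at $\lambda$, the pattern is locally constant and the path is affine there. Conversely, consider a switch of coordinate $n$ at a knot $r$. Given $\mathcal F$, the piecewise affine function $T_n(r,\lambda)-\lambda Q$ is almost surely nonzero at the breakpoints of $\tilde{\mathbf u}$ and at all rational points, so its zeros are simple. Since $f'_-(r)<f'_+(r)$, (19) shows that $\hat x_n=r$ on one side of the switch and $\hat x_n\ne r$ on the other. This is a breakpoint, and coordinate $n$ has no other knot-level switch there.

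Suppose that two coordinates $n\ne m$ switch at the same $\lambda$, and fix the pattern at that point. By Section IV-A, $n,m\notin S$ and $|S|\le M-2$. Write (15) as $\mathbf u=\mathbf u_0+\lambda\mathbf u_1$, where $\mathbf u_0\perp\mathbf u_1$ and $\mathbf u_0\ne\mathbf 0$ almost surely. For some slopes $Q_n,Q_m$, the two affine functions
$$\lambda\mapsto\mathbf a_i^{\mathsf T}\mathbf u_0+\lambda(\mathbf a_i^{\mathsf T}\mathbf u_1-Q_i),\qquad i=n,m,$$
have a common root. Given $\mathbf x$, $\mathbf A_S$ and $\mathbf v-\mathbf A_{S^c}\mathbf w_{S^c}$, the pair $(\mathbf a_n,\mathbf a_m)$ has a density, because $\sigma>0$. The two intercepts then have a joint density given the two coefficients of $\lambda$, so a common root has probability zero. There are finitely many patterns, which completes the proof. ∎
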